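# Minimum Distance Estimation When Outliers Lie Outside a Convex Set: A Sharp Threshold for the Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimum disparity and weighted likelihood methods downweight outliers, but under a fixed proportion of contamination they generally remain biased. We ask when the bias can be removed if the outliers are only known to lie outside some unknown convex set that contains most of the data. We construct a minimum distance estimator with zero-one weights and no bandwidth. Suppose the likelihood ratio sets of the model form a Vapnik–Chervonenkis class, and the convex set holds a majority of the data by a fixed margin. Then the estimator converges at the parametric rate, up to logarithms, in a disparity weighted by trimmed halfspace depth. A lower bound for all procedures involves a weight of the same kind. In the $d$-variate normal model, with a fixed contamination level, the two bounds meet at the sample size $\exp\{\kappa d+O(\sqrt d)\}$, where $\kappa=\frac32\log\varphi-\frac1{2\varphi}=0.4128\ldots$ and $\varphi$ is the golden ratio. Below this size no estimator improves, in the worst case, on Huber's lower bound for the bias. Above it the mean and the covariance can be estimated consistently. No efficient algorithm is claimed.

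**MSC 2020 subject classifications:** Primary 62F35, 62C20; secondary 62F03, 62H12, 52A22.

**Keywords and phrases:** Minimum distance estimation, Outlier rejection, Halfspace depth, Gross error model, Sharp threshold.

## 1. Introduction

The hope that one can discard the bad observations and keep the full use of the good ones has guided much of robust inference. Beran (1977) and Lindsay (1994) showed that minimum disparity estimators can resist outliers while being efficient at the model. Markatou et al. (1998) obtained similar behaviour by attaching a weight to each observation. Kuchibhotla and Basu (n.d.) joined the two approaches. They write the disparity as an average over the observations in a trimmed region, so that one objective function yields both an estimate and a set of weights. They leave open the choice of the trimming, the replacement of the kernel density estimator, and the behaviour under contamination in finite samples.

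Downweighting does not remove the bias. Take the model $\mathcal N(\theta,1)$ at $\theta=0$, and contaminate it with its own conditional distribution on $(3,\infty)$. The Pearson residual then takes two values $\delta_1<\delta_2$. For a residual adjustment function $A$, the population estimating function at the true parameter equals $\{A(\delta_2)-A(\delta_1)\}f_0(3)$. This is nonzero whenever $A$ is strictly increasing.

In the gross error model $(1-\varepsilon)F+\varepsilon Q$, with $Q$ arbitrary, some bias is unavoidable. For a normal mean with unit variance, the lower bound of Huber (1964) is

$$b(\varepsilon)=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big).$$

This bound is proved by placing contamination in the midst of the good data. Outlier rejection rests on a different picture, which Tukey (1960) attributes to Winsor: the model is right in the middle. We give this picture a weak form. We assume that there is a convex set, of unknown shape and position, which contains a majority of the data and no outliers. The question is how many observations are needed before this assumption helps.

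The closest earlier work restricts either the region or the contamination. Davies and Gather (1993) and Cuesta-Albertos et al. (2008) work with central regions of a prescribed form, such as intervals and ellipsoids. Kontonis et al. (2019) and Lee et al. (2024) allow an unknown convex region, but only deletions outside it. In that case $\exp\{o(d)\}$ observations suffice to estimate a $d$-variate normal distribution to a fixed accuracy. General robust methods, such as those of Baraud et al. (2017), Chen et al. (2018) and Compton and Li (2026), allow arbitrary outliers, but their error bounds do not vanish for fixed $\varepsilon$.

We prove the following.

(i) Suppose the likelihood ratio sets of the model form a Vapnik–Chervonenkis (VC) class, and the majority holds by a margin proportional to the size of the uncontaminated sample. Then a minimum distance estimator attains the parametric rate, up to logarithms, in a depth weighted disparity (Theorem 3.1). The convex set, the outliers and any deletions may be chosen after the data are seen.

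(ii) A depth weighted $L_1$ distance limits all procedures, even for independent observations with no deletions (Theorem 4.1).

(iii) In the normal model the two bounds have the same exponent,

$$\kappa=\frac32\log\varphi-\frac1{2\varphi},\qquad \varphi=\frac{1+\sqrt5}2,\qquad e^\kappa=1.511\ldots \tag{1.1}$$

Fix $\varepsilon,\eta\in(0,1)$ with $(1-\varepsilon)(1-\eta)>1/2$. Let a proportion at most $\varepsilon$ of outliers avoid a convex set of model probability at least $1-\eta$. If $\log n\le\kappa d-C\sqrt d$, Huber's lower bound remains in force as $d\to\infty$, with its exact constant. If $\log n\ge\kappa d+C\sqrt d$, the error tends to zero (Theorems 5.1 and 6.1, Corollary 6.1). Here $C$ does not depend on $d$.

To our knowledge, neither the general bounds nor the threshold have appeared before.

The paper is organized as follows. Section 2 defines the estimator, and Section 3 proves its finite sample bound. Section 4 treats the gross error model and gives the lower bound. Section 5 evaluates both bounds in the normal model. Section 6 derives the threshold for testing and for estimation, and Section 7 lists some open questions.

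## 2. Minimum Distance and Weights

Let $\{F_\theta:\theta\in\Theta\}$ be a family of distributions on $\mathbb R^d$ with Lebesgue densities $f_\theta$. Let $\mathcal E$ be the class of sets $\{f_\theta>af_{\theta'}\}$, where $\theta,\theta'\in\Theta$ and $a>0$. Let $p\ge1$ be a known bound on its VC dimension. In the normal model these sets are defined by quadratic inequalities, and we take $p=(d+1)(d+2)/2$.

Given observations $X_1,\ldots,X_n$, let $N_X(E)$ be the number of them that lie in $E$. For a nonempty set $V$ of indices, let $K_V$ be the convex hull of the corresponding points. For weights $w\in\{0,1\}^n$ with $\sum_i w_i\ge n/2$, a constant $c>0$ and $\theta\in\Theta$, define

$$R_n(w,c,\theta)=\max_{\emptyset\ne V\subset\{i:w_i=1\}}\ \sup_{E\in\mathcal E}\ \frac{\Big(\sqrt{N_X(K_V\cap E)}-\sqrt{cF_\theta(K_V\cap E)}\Big)^2}{|V|+p}. \tag{2.1}$$

Thus a multiple of the model is asked to fit on every polytope spanned by the retained points, and nowhere else. We call $(\hat w,\hat c,\hat\theta)$ a *solution* if

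$$R_n(\hat w,\hat c,\hat\theta)\le\inf R_n+30\log n. \tag{2.2}$$

Our bounds hold for every solution, and so for every exact minimizer. The use of likelihood ratio sets goes back to Yatracos (1985). Compton and Li (2026) use such sets to obtain guarantees in Hellinger distance. The search over half samples is as in Rousseeuw (1985).

The error is measured by a weighted disparity. For a distribution $F$ with a density and a Borel set $T$, the *trimmed depth* of a point $y$ is

$$D_{F,T}(y)=\min\{F(T\cap H): H\text{ a closed halfspace containing }y\}.$$

The minimum is attained, by continuity in the direction of $H$. For $T=\mathbb R^d$ this is the depth of Tukey (1975). For $0<\alpha<1$, put

$$\rho_\alpha(\theta,\theta')=\inf_{c>0}\ \inf_{T:\,F_\theta(T)\ge\alpha}\int D_{F_\theta,T}\ \min\Big\{1,\Big(\sqrt{cf_{\theta'}/f_\theta}-1\Big)^2\Big\}\,dF_\theta. \tag{2.3}$$

We write $\mathrm{TV}(F,F')=\sup_E|F(E)-F'(E)|$. The letter $C$ denotes a positive constant which may change from line to line and never depends on the dimension or the sample size. Suprema and estimators are assumed to be measurable.

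## 3. Finite Sample Results

### 3.1. Assumptions

**(A1)** The VC dimension of $\mathcal E$ is at most $p$.

**(A2)** The uncontaminated observations $Z_1,\ldots,Z_m$, with $m\ge3$, are independent with distribution $F=F_{\theta_0}$.

**(A3)** There is a convex set $S$ in which the samples $X_1,\ldots,X_n$ and $Z_1,\ldots,Z_m$ have the same points, counted with multiplicity. The number of these points is at least $n/2+\beta m$, where $0<\beta<1$.

Outside $S$, points may be added and deleted at will. The set $S$, the added points and the number $n$ may all depend on $Z_1,\ldots,Z_m$. The statistician knows none of $S$, $m$ and $\beta$. Note that (A3) implies $n\le2m$.

Let $N_Z$ be the counting measure of the $Z_i$. We use the following consequence of the relative deviation inequalities of Vapnik and Chervonenkis; see Boucheron et al. (2005, Theorem 5.1). If a class $\mathcal C$ has at most $\mathbb S$ traces on any $2m$ points, then

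$$P\Big(\sup_{E\in\mathcal C}\big|\sqrt{N_Z(E)}-\sqrt{mF(E)}\big|>\sqrt z\Big)\le8\,\mathbb S\,e^{-z/4}. \tag{3.1}$$

By Sauer's lemma, a class of VC dimension $p$ has $\mathbb S\le(2m+1)^p\le m^{2p}$.

### 3.2. The Objective Function

**Lemma 3.1.** *Under (A1) and (A2), the following holds with probability at least $1-1/m$. For every $k\ge1$, every convex hull $K$ of $k$ of the points $Z_i$, and every $E\in\mathcal E$,*

$$\Big(\sqrt{N_Z(K\cap E)}-\sqrt{mF(K\cap E)}\Big)^2\le26(k+p)\log m.$$

*Proof.* Fix the $k$ indices that span $K$. In the counting measure, replace these $k$ points by independent copies. This changes the square root of any count by at most $\sqrt k$, and the new sample is independent of $K$.

Given $K$, the sets $K\cap E$ have VC dimension at most $p$. Apply (3.1) with $z=12(k+p)\log m$. Outside an event of probability $8m^{-3k-p}$, the left hand side is at most $(\sqrt z+\sqrt k)^2\le26(k+p)\log m$ for all $E$. There are at most $m^k$ choices of indices, and

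$$\sum_{k\ge1}8m^{-2k-p}\le\frac8{m(m^2-1)}\le\frac1m.\qquad\square$$

### 3.3. From Sample Depth to Trimmed Depth

Let $B$ be a subsample of $Z_1,\ldots,Z_m$. Let $D_B(y)$ be the smallest proportion of $B$ in a closed halfspace containing $y$. The retained good points will form a subsample over which we have no control, so we need a comparison of depths that is uniform in $B$. The random sparsification in the next proof is modelled on the margin argument of Schapire et al. (1998).

**Lemma 3.2.** *Assume (A2). Let $M\ge1$ be an integer with $2000\,dM\log m\le m\beta^2$. The following holds with probability at least $1-1/m$. Let $B$ be any subsample of at least $\beta m$ points, and let $\lambda$ be any measure of mass at most one with $\int D_B\,d\lambda\le1/(4M)$. Then there is a Borel set $T$ with*

$$F(T)\ge\frac\beta4,\qquad\int D_{F,T}\,d\lambda\le\frac{\log(4/\beta)}M.$$

*Proof.* Intersections of at most $M$ open halfspaces have at most $m^{2(d+1)M}$ traces on $2m$ points. Apply (3.1) with $z=m\beta^2/64$. With probability at least $1-1/m$, every such intersection $\Pi$ satisfies

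$$N_Z(\Pi)/m\le F(\Pi)+\beta/4. \tag{3.2}$$

Fix a sample for which (3.2) holds, and fix $B$ and $\lambda$.

For each $y$, choose a closed halfspace $H_y\ni y$ that attains $D_B(y)$. Since $B$ is finite, a slight enlargement followed by a slight perturbation shows that $H_y$ can have rational coefficients. We take the first such halfspace in a fixed enumeration, so that the choice is measurable. Put

$$\psi(x)=\lambda\{y:x\in H_y\}.$$

By Fubini's theorem, the average of $\psi$ over $B$ equals $\int D_B\,d\lambda\le1/(4M)$.

Complete $\lambda$ to a probability measure by adding a dummy point, whose halfspace is taken to be empty. Draw $Y_1,\ldots,Y_M$ independently from this measure, and let $\Pi$ be the complement of $\bigcup_jH_{Y_j}$. A point $x$ belongs to $\Pi$ with probability $(1-\psi(x))^M\ge1-M\psi(x)$. The expected value of $N_Z(\Pi)$ is therefore at least $3\beta m/4$. Averaging (3.2) gives

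$$\int e^{-M\psi}\,dF\ge\int(1-\psi)^M\,dF\ge\beta/2.$$

Let $T=\{\psi\le\log(4/\beta)/M\}$. Outside $T$ we have $e^{-M\psi}\le\beta/4$, and so $F(T)\ge\beta/4$. Finally,

$$\int D_{F,T}\,d\lambda\le\int F(T\cap H_y)\,d\lambda(y)=\int_T\psi\,dF\le\frac{\log(4/\beta)}M.\qquad\square$$

**Theorem 3.1.** *Assume (A1) and (A2), and fix $\beta\in(0,1)$. There is an event of probability at least $1-2/m$, determined by $Z_1,\ldots,Z_m$, on which the following holds. For every observed sample satisfying (A3), and every solution of (2.2),*

$$\rho_{\beta/4}(\theta_0,\hat\theta)\le C\,\frac{\log(4/\beta)}{\beta^2}\,\frac{(d+p)\log^4m}m,$$

*where $C$ is an absolute constant.*

*Proof of Theorem 3.1.* We work on the event of Lemma 3.1.

*Step 1: agreement on polytopes.* Let $w^0_i=\mathbb 1\{X_i\in S\}$. A polytope spanned by points of $S$ lies in $S$, where $N_X=N_Z$. Hence $R_n(w^0,m,\theta_0)\le26\log m$. Since $n\le2m$, every solution has $R_n(\hat w,\hat c,\hat\theta)\le86\log m$.

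Let $B$ consist of the points with $\hat w_i=w_i^0=1$. By (A3), it is a subsample of the $Z_i$ of size $b\ge\beta m$. The triangle inequality gives, for all nonempty $V\subset B$ and all $E\in\mathcal E$,

$$\Big(\sqrt{\hat cF_{\hat\theta}(K_V\cap E)}-\sqrt{mF(K_V\cap E)}\Big)^2\le210(|V|+p)\log m. \tag{3.3}$$

*Step 2: from sets to densities.* Put $r=\hat cf_{\hat\theta}/(mf_{\theta_0})$ and

$$d\lambda=\min\{1,(\sqrt r-1)^2\}\,dF.$$

For $0<u<1$, the two sets

$$\{\hat cf_{\hat\theta}>(1+u)^2mf_{\theta_0}\},\qquad\{\hat cf_{\hat\theta}<(1-u)^2mf_{\theta_0}\}$$

belong to $\mathcal E$. If $E$ is either of them, the left hand side of (3.3) is at least $u^2mF(K_V\cap E)$. Therefore

$$F\big(K_V\cap\{|\sqrt r-1|>u\}\big)\le\frac{x_V}{u^2},\qquad x_V=\frac{420(|V|+p)\log m}m.$$

Since $x_V\ge1/m$,

$$\lambda(K_V)\le\int_0^12u\min\{1,x_V/u^2\}\,du\le x_V(1+\log m)\le\frac{840(|V|+p)\log^2m}m. \tag{3.4}$$

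*Step 3: from polytopes to depth.* We use the net argument of Haussler and Welzl (1987). Fix $k\in\{1,\ldots,b\}$. Closed halfspaces have at most $m^{2(d+1)}$ traces on $B$. A sample of $j$ points drawn from $B$ with replacement misses a given trace of size at least $k$ with probability at most $e^{-jk/b}$. Hence some $V_k\subset B$, with $|V_k|\le Cd(b/k)\log m$, meets all such traces.

If $y\notin K_{V_k}$, then some closed halfspace contains $y$ and misses $V_k$, so that $D_B(y)<k/b$. Thus $\{D_B\ge k/b\}\subset K_{V_k}$. By (3.4),

$$\int D_B\,d\lambda=\frac1b\sum_{k=1}^b\lambda\{D_B\ge k/b\}\le\frac{C\log^2m}m\Big(d\log m\sum_{k=1}^b\frac1k+p\Big)\le e_0,$$

where $e_0=C_1\beta^{-2}(d+p)\log^4m/m$ and $C_1\ge500$ is an absolute constant.

*Step 4: conclusion.* If $e_0>1/4$ the theorem is trivial, because $\rho_{\beta/4}\le1$. Otherwise let $M=\lfloor1/(4e_0)\rfloor$, so that $M\ge1/(8e_0)$. This number is not random, and it satisfies the condition of Lemma 3.2. On the event of that lemma we obtain a set $T$ with $F(T)\ge\beta/4$ and $\int D_{F,T}\,d\lambda\le8e_0\log(4/\beta)$. Take this $T$ and $c=\hat c/m$ in (2.3). □

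**Remark 3.1** Theorem 3.1 is compatible with full efficiency at the model. Suppose there is no contamination and the model is fixed. Suppose also that the maximum likelihood estimator satisfies $nh^2=O_p(1)$, where $h^2=\int(f_{\hat\theta_{ML}}^{1/2}-f_{\theta_0}^{1/2})^2$, as it does in the normal model. Give every observation weight one. Lemma 3.1 and the triangle inequality yield

$$R_n(\mathbf 1,n,\hat\theta_{ML})^{1/2}\le(26\log n)^{1/2}+n^{1/2}h.$$

Hence $(\mathbf 1,n,\hat\theta_{ML})$ is a solution with probability tending to one. The rule that selects this triple whenever it is a solution, and another solution otherwise, has the limit distribution of the maximum likelihood estimator. It also obeys Theorem 3.1.

## 4. Robustness Properties

### 4.1. The Gross Error Model

Let $\mathcal H(F;\varepsilon,\eta)$ be the set of distributions $(1-\varepsilon')F+\varepsilon'Q$ such that $0\le\varepsilon'\le\varepsilon$ and $Q(S)=0$ for some convex Borel set $S$ with $F(S)\ge1-\eta$.

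**Corollary 4.1.** *Assume (A1), and let $\varepsilon,\eta\in(0,1)$ satisfy $(1-\varepsilon)(1-\eta)=1/2+2\beta$ with $\beta>0$. Let $X_1,\ldots,X_n$, $n\ge6$, be a random sample from a member of $\mathcal H(F_{\theta_0};\varepsilon,\eta)$. With probability at least $1-4/n-e^{-2\beta^2n}$, the bound of Theorem 3.1 holds for some $m\in[n/2,n]$.*

*Proof.* Label each observation by its mixture component, and let $Z_1,\ldots,Z_m$ be those that come from $F_{\theta_0}$. By Hoeffding's inequality, at least $(1/2+\beta)n$ observations fall in $S$, except with probability $e^{-2\beta^2n}$. In that case (A3) holds and $m\ge n/2$. For each labelling with $m\ge n/2$, the event of Theorem 3.1 fails with conditional probability at most $4/n$. □

**Remark 4.1** The proportion of outliers may thus be any fixed number below $1/2$, provided $\eta$ is small enough. A strict majority is needed. If each of two disjoint convex sets holds half of the data and follows a different member of the model, then either half can be regarded as the outliers.

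### 4.2. A Lower Bound for All Procedures

An outlier at $y$ can be cut off by a halfspace that removes $F$-mass $D_{F,T}(y)$ from $T$. A contaminating distribution with not too many atoms can therefore avoid a large convex set. Such a distribution reveals itself through ties in the sample, and we hide the ties by matching moments of the atom weights. This device comes from lower bounds for support size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019).

**Lemma 4.1.** *Let $0<\zeta\le1/4$, let $L\ge1$ be an integer, and put $u_0=\zeta^2/(4L^2)$. There is a signed measure $\nu$ on $[u_0,\zeta]$, with $|\nu|([u_0,\zeta])\le1+\zeta$, such that $\int q\,d\nu=q(0)$ for every polynomial $q$ of degree at most $L$.*

*Proof.* Markov's inequality for polynomials states that $\|q'\|_{[0,\zeta]}\le2L^2\zeta^{-1}\|q\|_{[0,\zeta]}$, in the supremum norm. Hence

$$\|q\|_{[0,\zeta]}\le\|q\|_{[u_0,\zeta]}+\frac\zeta2\|q\|_{[0,\zeta]},$$

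and so $|q(0)|\le(1+\zeta)\|q\|_{[u_0,\zeta]}$. The Hahn–Banach and Riesz theorems complete the proof. □

For a possibly randomized test $\chi$ based on a random sample of size $n$, consider the sum of its two largest error probabilities. The smallest achievable value is

$$\mathcal R_n(F_0,F_1)=\inf_\chi\Big\{\sup_{G\in\mathcal H(F_0;\varepsilon,\eta)}E_G\chi+\sup_{G\in\mathcal H(F_1;\varepsilon,\eta)}E_G(1-\chi)\Big\}.$$

**Theorem 4.1.** *Let $0<\varepsilon<1/2$, $0<\eta<1$ and $\delta>0$. Let $F_0,F_1$ have densities $f_0,f_1$, with $\mathrm{TV}(F_0,F_1)\le\varepsilon/(1-\varepsilon)-\delta$. Let $T_0,T_1$ be Borel sets with $F_j(T_j)\ge1-\eta/2$, and put*

$$\Delta=\int\big(D_{F_0,T_0}+D_{F_1,T_1}\big)\,|f_1-f_0|.$$

*Then, for $n\ge3$ and an absolute constant $C$,*

$$\mathcal R_n(F_0,F_1)\ge1-\frac C{\delta n}-\frac{C\,n\log^2n}{\delta^2\eta}\,\Delta.$$

*Proof of Theorem 4.1.* We may assume that $t=\mathrm{TV}(F_0,F_1)>0$. Let $P_j$ be the distribution with density $(f_{1-j}-f_j)_+/t$. Then

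$$F_0+tP_0=F_1+tP_1. \tag{4.1}$$

Put $s=2n$, $\zeta=\delta/4$ and $L=\lceil2\log n\rceil$. Let $\nu=\nu_+-\nu_-$ be the Jordan decomposition of the measure in Lemma 4.1, and define

$$\Lambda_\pm(du)=st\,e^uu^{-1}\,\nu_\pm(du).$$

For hypothesis $j$, let $\{(x_i,u_i)\}$ be a Poisson process with the finite intensity $P_j\otimes\Lambda_++P_{1-j}\otimes\Lambda_-$. Let $\Gamma_j$ be the sum of $sF_j$ and of atoms of mass $u_i$ at the points $x_i$. Let $G_j=\Gamma_j/\Gamma_j(\mathbb R^d)$.

*Step 1: $G_j$ usually belongs to $\mathcal H(F_j;\varepsilon,\eta)$.* Since $e^\zeta(1+\zeta)\le1+3\zeta$, the mean of $\sum_iu_i$ is at most

$$s(t+3\zeta)\le s\{\varepsilon/(1-\varepsilon)-\zeta\}.$$

Its variance is at most $\zeta$ times its mean, and hence at most $\zeta s$. By Chebyshev's inequality, $\sum_iu_i\le s\varepsilon/(1-\varepsilon)$ except with probability $1/(\zeta s)$. In that case the atoms carry a proportion at most $\varepsilon$ of $G_j$.

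For each atom choose a closed halfspace $H_i\ni x_i$ that attains $D_{F_j,T_j}(x_i)$. The complement $S$ of $\bigcup_iH_i$ is convex and contains no atom. Moreover,

$$F_j(S^c)\le\eta/2+\sum_iD_{F_j,T_j}(x_i).$$

Each of $\Lambda_\pm$ has mass at most $2st/u_0$, so the last sum has mean at most $2s\Delta/u_0$. By Markov's inequality, $F_j(S)\ge1-\eta$ except with probability

$$\frac{4s\Delta}{u_0\eta}\le\frac{Cn\log^2n}{\delta^2\eta}\,\Delta.$$

*Step 2: the two hypotheses produce almost the same data.* Given $\Gamma_j$, let $\Xi_j$ be a Poisson random measure with intensity $\Gamma_j$. The atom at $x_i$ appears in $\Xi_j$ a Poisson$(u_i)$ number of times. By the marking theorem, the locations that appear exactly $k$ times, for $k=1,2,\ldots$, form unconditionally independent Poisson processes. Their intensities are

$$\mathbb 1\{k=1\}\,sF_j+a_k^+P_j+a_k^-P_{1-j},\qquad a_k^\pm=\frac{st}{k!}\int u^{k-1}\,d\nu_\pm(u).$$

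By Lemma 4.1, $a_1^+=a_1^-+st$, and $a_k^+=a_k^-$ for $2\le k\le L+1$. For $k=1$ the intensity is thus $s(F_j+tP_j)+a_1^-(P_0+P_1)$, which does not depend on $j$, by (4.1). For $2\le k\le L+1$ it is $a_k^-(P_0+P_1)$, which does not depend on $j$ either. The total intensity for $k\ge L+2$ is at most $2s\,4^{-L}\le4/n$. Hence the laws of $\Xi_0$ and $\Xi_1$ differ by at most $8/n$ in total variation.

*Step 3: conclusion.* Given $\Gamma_j$ and the number of points of $\Xi_j$, these points, listed in random order, are a random sample from $G_j$. Their number is Poisson with mean at least $2n$, so it is less than $n$ with probability at most $2/n$. Apply a test $\chi$ to the first $n$ points, and decide arbitrarily if there are fewer. By Step 2, the two error probabilities of this procedure sum to at least $1-8/n$. Subtracting the probabilities of the exceptional events, for $j=0$ and $j=1$, proves the theorem. □

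**Remark 4.2** Suppose in addition that $t\le\eta/4$. We may then take $T_j=\{f_j\le2f_{1-j}\}$, because $F_j(T_j^c)\le2t$. This gives

$$\Delta\le3\sum_{j=0}^1\int D_{F_j,\mathbb R^d}\,dF_j,$$

a bound in terms of the expected Tukey depth. For a log-concave density with isotropic constant $L_F$, and $d$ large, Brazitikos et al. (2024) bound the expected depth by $\exp(-c_0d/L_F^2)$, with $c_0>0$ absolute. Klartag and Lehec (2025) show that $L_F$ is bounded by an absolute constant. For fixed $\delta$ and $\eta$, every such pair of log-concave distributions therefore needs a number of observations exponential in $d$.

## 5. The Normal Model

From now on the model consists of all nonsingular normal distributions on $\mathbb R^d$. Depth, total variation and $\rho_\alpha$ are affine invariant. Write $\gamma_v=\mathcal N(0,vI)$ and $\gamma=\gamma_1$. We shall use the identities $\varphi-1=1/\varphi$ and $1+\varphi=\varphi^2$.

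### 5.1. An Upper Bound for the Trimmed Depth

**Proposition 5.1.** *Let $\eta,t\in(0,1)$, and let $T$ be the centred ball of radius $r$, where $r^2=d+2\sqrt{d/\eta}$. Then $\gamma(T)\ge1-\eta/2$. Moreover, every normal distribution $F'$ with $\mathrm{TV}(\gamma,F')\le t$ satisfies*

$$\int D_{\gamma,T}\,dF'\le\exp(-\kappa d+C\sqrt d),$$

*where $C$ depends only on $\eta$ and $t$.*

*Proof.* The first statement is Chebyshev's inequality. Let $0<|y|<r$, $u=|y|^2/r^2$ and $H=\{x:\langle x-y,y\rangle\ge0\}$. For $x\in T\cap H$ we have $|x-y|^2\le|x|^2-|y|^2$. Hence

$$\frac{d\gamma}{d\mathcal N(y,(1-u)I)}(x)\le(1-u)^{d/2}\exp\Big\{\frac{u|x|^2-|y|^2}{2(1-u)}\Big\}\le(1-u)^{d/2}.$$

It follows that $D_{\gamma,T}(y)\le(1-|y|^2/r^2)_+^{d/2}$. This also holds for $y=0$ and for $|y|\ge r$. The inequality $z_+\le\varphi^{-1}e^{\varphi z-1}$ now gives

$$D_{\gamma,T}(y)\le\varphi^{-d/2}e^{d/(2\varphi)}e^{-a|y|^2/2},\qquad a=\varphi d/r^2.$$

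Let $\sigma_1,\ldots,\sigma_d$ be the eigenvalues of the covariance matrix of $F'$. Whatever its mean,

$$\int e^{-a|y|^2/2}\,dF'(y)\le\prod_j(1+a\sigma_j)^{-1/2}.$$

We have $0\le\varphi-a\le C/\sqrt d$, and

$$\log(1+a\sigma_j)\ge2\log\varphi-(\varphi-a)-\varphi(1-\sigma_j)_+.$$

The Hellinger affinity of $\gamma$ and $F'$ is at least $1-t$. The formula for the affinity of two normal distributions therefore gives

$$1-t\le\prod_j\Big(\frac{2\sqrt{\sigma_j}}{1+\sigma_j}\Big)^{1/2}\le\exp\Big\{-\frac1{16}\sum_j(1-\sigma_j)_+^2\Big\}.$$

Thus $\sum_j(1-\sigma_j)_+\le C\sqrt d$. Combining these bounds, the integral in the statement is at most $\varphi^{-3d/2}e^{d/(2\varphi)}e^{C\sqrt d}$, as required. □

### 5.2. A Lower Bound for Every Trimming Set

We next show that no set of fixed probability gives a larger exponent than the ball.

**Lemma 5.1.** *Let $Z\sim\gamma$, and let $A$ be an event of probability at least $q>0$. Put $\bar z=E(Z\mid A)$ and $J=\mathrm{Cov}(Z\mid A)$. Then $|\bar z|\le q^{-1/2}$ and $\det J\ge e^{-C\sqrt d}$, where $C$ depends only on $q$. Moreover, for every unit vector $e$,*

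$$P\big(\langle e,Z-\bar z\rangle\ge0\mid A\big)\ge q^3/256.$$

*Proof.* Any random variable $g$ satisfies $|E(g\mid A)|\le(Eg^2/q)^{1/2}$. Apply this to $\langle e,Z\rangle$, and to $Z^\top\Omega Z-\mathrm{tr}\,\Omega$ for symmetric $\Omega$ with Frobenius norm $\|\Omega\|_F=1$. We obtain $|\bar z|\le q^{-1/2}$ and $\|J-I\|_F\le\sqrt{2/q}+1/q$.

Let $\xi=\langle e,Z-\bar z\rangle$. Given $A$, this variable has mean zero, variance at most $1/q$, and density at most $1/q$. Hence $P(|\xi|\le q/4\mid A)\le1/2$, so that $E(|\xi|\mid A)\ge q/8$ and $E(\xi_+\mid A)\ge q/16$. The Cauchy–Schwarz inequality gives the last claim.

The bound on $E(|\xi|\mid A)$ also shows that every eigenvalue $l_j$ of $J$ is at least $q^2/64$. Therefore

$$\log\det J\ge-\frac{64}{q^2}\sum_j|l_j-1|\ge-\frac{64}{q^2}\sqrt d\,\|J-I\|_F.\qquad\square$$

The next proof bounds depth by a change of measure, in the spirit of Dyer et al. (1992). It bounds volume through the gradient of a logarithmic Laplace transform, a device used by Klartag (2006).

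**Proposition 5.2.** *For $0<\alpha<1$ there is a constant $C$, depending only on $\alpha$, such that all normal distributions $F_\theta,F_{\theta'}$ satisfy*

$$\rho_\alpha(\theta,\theta')\ge\exp(-\kappa d-C\sqrt d)\,\mathrm{TV}(F_\theta,F_{\theta'})^2.$$

*Proof.* We may take $F_\theta=\gamma$ and $F_{\theta'}\ne\gamma$. Fix $c>0$ and a set $T$ with $\gamma(T)\ge\alpha$. Intersect $T$ with $\{|x|^2\le d+2\sqrt{d/\alpha}\}$. This can only decrease the depth, and the new set, again called $T$, has $\gamma(T)\ge\alpha/2$.

Put $v=\varphi^{-2}$ and $\sigma^2=1-v=\varphi^{-1}$. With $Z\sim\gamma$, define

$$A_y=\{y+\sigma Z\in T\},\qquad\Psi(y)=y+\sigma E(Z\mid A_y).$$

We have $\int P(A_y)\,d\gamma_v(y)=\gamma(T)\ge\alpha/2$. Let $q=\alpha/4$. Then $\gamma_v\{y:P(A_y)\ge q\}\ge\alpha/4$. By Chebyshev's inequality, for a suitable $C$ the set

$$U=\big\{y:P(A_y)\ge q,\ \big||y|^2-vd\big|\le C\sqrt d\big\}$$

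has $\gamma_v(U)\ge\alpha/8$. Let $W=\Psi(U)$.

*Step 1: $W$ is not too small.* The map $\Psi$ is the gradient of the smooth function

$$y\mapsto\sigma^2\log\int_T\exp\Big\{\frac{\langle x,y\rangle-|x|^2/2}{\sigma^2}\Big\}\,dx.$$

Its Jacobian matrix is $\mathrm{Cov}(Z\mid A_y)$, which is positive definite. Hence $\Psi$ is injective. For $y\in U$, Lemma 5.1 shows that the Jacobian determinant is at least $e^{-C\sqrt d}$. It also shows that $|\Psi(y)-y|\le C$, so that $\big||\Psi(y)|^2-|y|^2\big|\le C\sqrt d$. A change of variables gives

$$\gamma_v(W)\ge e^{-C\sqrt d}. \tag{5.1}$$

Every $x\in W$ has $|x|^2\ge vd-C\sqrt d$. Therefore, on $W$,

$$\frac{d\gamma}{d\gamma_v}(x)=v^{d/2}\exp\Big\{\frac{(1-v)|x|^2}{2v}\Big\}\ge v^{d/2}e^{(1-v)d/2-C\sqrt d}. \tag{5.2}$$

*Step 2: the points of $W$ are deep.* Let $y\in U$, and let $H$ be a closed halfspace containing $\Psi(y)$. By Lemma 5.1,

$$P(y+\sigma Z\in T\cap H)\ge q^4/256.$$

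For a suitable $C$, at least half of this probability remains after we also require $|Z|^2\ge d-C\sqrt d$. At such points $x=y+\sigma z\in T$,

$$\frac{d\gamma}{d\mathcal N(y,\sigma^2I)}(x)=\sigma^de^{(|z|^2-|x|^2)/2}\ge\sigma^de^{-C\sqrt d}.$$

Consequently,

$$D_{\gamma,T}\ge(1-v)^{d/2}e^{-C\sqrt d}\quad\text{on }W. \tag{5.3}$$

*Step 3: $W$ separates the two distributions.* Let $F_{\theta'}$ have precision matrix $\Omega$ and mean $\Omega^{-1}g$. Then

$$\ell(x):=\log\frac{cf_{\theta'}(x)}{f_\theta(x)}=\ell(0)+g^\top x-\tfrac12x^\top(\Omega-I)x.$$

Put $\tau^2=|g|^2+\|\Omega-I\|_F^2$. The variance of $\ell$ under $\gamma_v$ is $v|g|^2+v^2\|\Omega-I\|_F^2/2$. Hence $\|\ell\|_{L_2(\gamma_v)}\ge v\tau/2$.

If $\tau\le1/2$, the Kullback–Leibler divergence of $\gamma$ from $F_{\theta'}$ is

$$\tfrac12\{\mathrm{tr}\,\Omega-d-\log\det\Omega+g^\top\Omega^{-1}g\}\le C\tau^2.$$

By Pinsker's inequality, and trivially if $\tau>1/2$, we have $\mathrm{TV}(\gamma,F_{\theta'})\le C\min\{1,\tau\}$.

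The inequality of Carbery and Wright (2001, Theorem 8) states that a nonzero polynomial $\ell$ of degree at most two satisfies

$$\gamma_v\{|\ell|\le u\|\ell\|_{L_2(\gamma_v)}\}\le C\sqrt u,\qquad u>0,$$

with an absolute constant. Choose $u$ so that the right hand side is half of the lower bound in (5.1). Note also that $\min\{1,(e^{\ell/2}-1)^2\}\ge\min\{1,\ell^2\}/9$. It follows that

$$\int_W\min\{1,(e^{\ell/2}-1)^2\}\,d\gamma_v\ge e^{-C\sqrt d}\,\mathrm{TV}(\gamma,F_{\theta'})^2. \tag{5.4}$$

Restrict the integral in (2.3) to $W$, and apply (5.2), (5.3) and (5.4). The proposition follows, because

$$\{v(1-v)e^{1-v}\}^{d/2}=\varphi^{-3d/2}e^{d/(2\varphi)}=e^{-\kappa d}.\qquad\square$$

**Theorem 5.1.** *In the normal model with unknown mean and covariance, assume (A2) and (A3). With probability at least $1-2/m$, every solution of (2.2) satisfies*

$$\mathrm{TV}(F_{\hat\theta},F_{\theta_0})^2\le\exp(\kappa d+C\sqrt d)\,\frac{\log^4m}m,$$

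*where $C$ depends only on $\beta$.*

*Proof of Theorem 5.1.* Combine Theorem 3.1 with Proposition 5.2 for $\alpha=\beta/4$. The factor $d+p$ is absorbed in $e^{C\sqrt d}$. □

**Remark 5.1** For fixed $d$ and $\beta$, the error is $O_p(m^{-1/2}\log^2m)$. There is no bias term, although almost half of the data may be outliers and they may lie arbitrarily close to the good points.

**Remark 5.2** The golden ratio comes from a balance between two effects. On the exponential scale, the sphere $|y|^2\approx vd$ receives a proportion $(ve^{1-v})^{d/2}$ of the sample. About $(1-v)^{-d/2}$ points on that sphere can be cut off by halfspaces before an appreciable part of the distribution is lost. The sphere becomes informative when it holds more observations than this. This happens first at the maximizer of $v(1-v)e^{1-v}$, which solves $v^2-3v+1=0$ and equals $\varphi^{-2}$.

## 6. Hypothesis Testing

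Consider testing $\mathcal H(F_0;\varepsilon,\eta)$ against $\mathcal H(F_1;\varepsilon,\eta)$, and let $t=\mathrm{TV}(F_0,F_1)$. If $t>\varepsilon/(1-\varepsilon)$, we are in the classical situation of Huber (1965). The probabilities of $\{f_1>f_0\}$ under the two hypotheses then differ by at least $(1-\varepsilon)t-\varepsilon$, and the sample size needed does not depend on $d$. If $t<\varepsilon/(1-\varepsilon)$, the unrestricted gross error neighbourhoods overlap, and only the convex set can help. The next theorem determines when it does, for every such pair of normal distributions.

**Theorem 6.1.** *Fix $\varepsilon,\eta\in(0,1)$ with $(1-\varepsilon)(1-\eta)>1/2$, and fix $0<t<\varepsilon/(1-\varepsilon)$. For each $d$, let $F_0,F_1$ be normal distributions on $\mathbb R^d$ with $\mathrm{TV}(F_0,F_1)=t$. There is a constant $C$, depending only on $\varepsilon$, $\eta$ and $t$, such that, as $d\to\infty$,*

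$$\mathcal R_n(F_0,F_1)\to\begin{cases}1&\text{if }\log n\le\kappa d-C\sqrt d,\\[2pt]0&\text{if }\log n\ge\kappa d+C\sqrt d.\end{cases}$$

*Proof of Theorem 6.1.* The quantity $\mathcal R_n$ is at most one and is nonincreasing in $n$. In the first case we may therefore take $n=\lfloor\exp(\kappa d-C\sqrt d)\rfloor$. Let $T_j$ be the ball of Proposition 5.1, in coordinates that standardize $F_j$. Since $|f_1-f_0|\le f_0+f_1$, that proposition gives $\Delta\le4\exp(-\kappa d+C'\sqrt d)$ for some $C'$. If $C>C'$, then $n\Delta\log^2n\to0$. Theorem 4.1, with $\delta=\varepsilon/(1-\varepsilon)-t$, gives $\mathcal R_n\to1$.

For the second case, let the sample come from any member of $\mathcal H(F_{\theta_0};\varepsilon,\eta)$, where $F_{\theta_0}$ is any normal distribution. By Corollary 4.1 and Proposition 5.2,

$$\mathrm{TV}(F_{\hat\theta},F_{\theta_0})^2\le\exp(\kappa d+C''\sqrt d)\,\frac{\log^4n}n \tag{6.1}$$

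with probability at least $1-4/n-e^{-2\beta^2n}$. Here $\beta$ and $C''$ depend only on $\varepsilon$ and $\eta$. The function $\log^4n/n$ is eventually decreasing, so the right hand side tends to zero if $C>C''$. The test that selects the $F_j$ nearer to $F_{\hat\theta}$ in total variation therefore has vanishing error probabilities. □

**Corollary 6.1.** *Let $\varepsilon$ and $\eta$ be as in Theorem 6.1, and fix $0<b<b(\varepsilon)$. There is a constant $C$, depending only on $\varepsilon$, $\eta$ and $b$, for which the following hold as $d\to\infty$.*

*(i) If $\log n\le\kappa d-C\sqrt d$, then every sequence of estimators $\tilde\mu$ of the mean satisfies*

$$\liminf_{d\to\infty}\ \sup_\mu\ \sup_{G\in\mathcal H(\mathcal N(\mu,I);\varepsilon,\eta)}P_G\big(|\tilde\mu-\mu|\ge b\big)\ge\frac12.$$

*(ii) If $\log n\ge\kappa d+C\sqrt d$, then every solution of (2.2) satisfies $\mathrm{TV}(F_{\hat\theta},F_{\theta_0})\to0$ in probability. The convergence is uniform over all means, all nonsingular covariance matrices and all $G\in\mathcal H(F_{\theta_0};\varepsilon,\eta)$.*

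*Proof.* For a unit vector $e$, the distributions $\mathcal N(\pm be,I)$ are at total variation distance $2\Phi(b)-1<\varepsilon/(1-\varepsilon)$. An estimator with error less than $b$ identifies the sign of $\langle\mu,e\rangle$. Thus (i) follows from Theorem 6.1. Part (ii) follows from (6.1). □

**Remark 6.1** For small fixed $\varepsilon$, Tukey's median already has error of order $\varepsilon$ once $n$ is of order $d/\varepsilon^2$, with no assumption on the outliers (Chen et al., 2018). By Corollary 6.1, the best possible worst case error then stays of that order until $n$ is about $1.511^d$. It falls to zero within a window of width $O(\sqrt d)$ in $\log n$. The exponent $\kappa$ does not depend on $\varepsilon$ or on $\eta$.

## 7. Conclusions and Future Work

When the outliers avoid a convex set holding a clear majority of the data, a single minimum distance criterion with zero-one weights removes their effect on the normal fit. The same criterion admits a solution that is fully efficient at the model. Its sample size requirement is governed by trimmed halfspace depth, and in the normal model no procedure has a smaller exponent.

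Several questions remain. The general bounds of Theorems 3.1 and 4.1 use different trimming levels and different powers of the residual, and we have shown that they match only in the normal model. Above the threshold we do not claim that the rate in Theorem 5.1 is optimal, and we have not identified the coefficient of $\sqrt d$. Finally, (2.1) is a combinatorial criterion. It would be useful to know whether an iteratively reweighted likelihood algorithm, running in time polynomial in $n$, can reach the same threshold.

## References

Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 207:425–517.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.*, 5:445–463.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375.

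Brazitikos, S., Giannopoulos, A., and Pafis, M. (2024). Half-space depth of log-concave probability measures. *Probab. Theory Related Fields*, 188:309–336.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248.

Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 46:1932–1960.

Compton, S. and Li, J. (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

Cuesta-Albertos, J. A., Matrán, C., and Mayo-Iscar, A. (2008). Trimming and likelihood: robust location and dispersion estimation in the elliptical model. *Ann. Statist.*, 36:2284–2318.

Davies, L. and Gather, U. (1993). The identification of multiple outliers. *J. Amer. Statist. Assoc.*, 88:782–792.

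Dyer, M. E., Füredi, Z., and McDiarmid, C. (1992). Volumes spanned by random points in the hypercube. *Random Structures Algorithms*, 3:91–106.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, 35:73–101.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.*, 36:1753–1758.

Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.*, 16:1274–1290.

Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 35.

Kontonis, V., Tzamos, C., and Zampetakis, M. (2019). Efficient truncated statistics with unknown truncation. arXiv:1908.01034.

Kuchibhotla, A. K. and Basu, A. (n.d.). A minimum distance weighted likelihood method of estimation. Manuscript, Interdisciplinary Statistical Research Unit, Kolkata.

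Lee, J. H., Mehrotra, A., and Zampetakis, M. (2024). Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. arXiv:2410.01656.

Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.*, 22:1081–1114.

Markatou, M., Basu, A., and Lindsay, B. G. (1998). Weighted likelihood equations with bootstrap root search. *J. Amer. Statist. Assoc.*, 93:740–750.

Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications, Vol. B*, pages 283–297. Reidel, Dordrecht.

Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.*, 26:1651–1686.

Tukey, J. W. (1960). A survey of sampling from contaminated distributions. In *Contributions to Probability and Statistics*, pages 448–485. Stanford Univ. Press.

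Tukey, J. W. (1975). Mathematics and the picturing of data. In *Proc. International Congress of Mathematicians, Vol. 2*, pages 523–531.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proc. 43rd ACM Symposium on Theory of Computing*, pages 685–694.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47:857–883.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13:768–774.
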